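\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\title{Central limit theorems for the SGD-type methods\\ at noise-selected minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vanilla, momentum and Nesterov SGD methods near a nondegenerate manifold of minimizers. The gradient noise is smooth, bounded and normal to the manifold, as for label noise or a redundant parametrization. The learning rates are $\alpha_k\propto k^{-a}$ and the damping parameters are $\mu_k\propto k^{-b}$. For $3b<a<b+1/2$ we prove local convergence to a linearly stable zero of the noise-induced drift, and a central limit theorem (CLT), with deterministic centering, on the event of convergence. For label noise the limit point is a local minimizer of the trace of the Hessian. The scale of the CLT is $\sqrt{\alpha_n/\mu_n^3}$, against $\sqrt{\alpha_n/\mu_n}$ at an isolated minimizer. For vanishing damping we assume constant eigenvalue multiplicities and no resonance up to order three. The limit law then lives on the tangent space, and its covariance is expressed through the gradients of the Hessian eigenvalues. We also show, under further conditions stated in the text, that selection fails for $a>b+1/2$ and for $a\le 3b$, and that the time average obeys a CLT in a smaller range of exponents.
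\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a loss function that is accessed through stochastic gradients $g(x,s)$ with $\E g(x,s)=\nabla f(x)$, such as the gradient of a randomly chosen term of a finite sum. Given i.i.d.\ samples $s_1,s_2,\dots$, the vanilla stochastic gradient descent (vSGD) is the iteration
\begin{equation}\label{eq:vSGD}
x_k=x_{k-1}-\alpha_k g(x_{k-1},s_k).
\end{equation}
Its momentum variants can be written with a damping parameter $\mu_k$ as
\begin{equation}\label{eq:mSGD}
\begin{split}
v_k&=(1-\mu_k\alpha_k)v_{k-1}-\alpha_k\, g\big(x_{k-1}+\theta(1-\mu_k\alpha_k)\alpha_kv_{k-1},\,s_k\big),\\
x_k&=x_{k-1}+\alpha_kv_k .
\end{split}
\end{equation}
The choice $\theta=0$ is the heavy-ball method (mSGD) and $\theta=1$ is Nesterov's method (NaSGD). In the usual parametrization both have step size $\alpha_k^2$ and momentum coefficient $(1-\mu_k\alpha_k)\alpha_k/\alpha_{k-1}$. For vSGD we put $\mu_k=1$.

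The fluctuations around an isolated nondegenerate minimizer have a long history. See \cite{Fabian,Pelletier} for the last iterate, \cite{PJ} for averages and \cite{GPS,BBHS} for momentum methods. Li, Xiao and Yang \cite{LXY} treated strongly convex losses with slowly decaying learning rates, including $\sum\alpha_k^2=\infty$. They also considered vanishing damping, where the normalization is $\sqrt{\alpha_n/\mu_n}$. Finally, they observed that for such learning rates the cubic part of $f$ creates a bias, which can destroy the CLT for the time average.

In an overparametrized model the minimizers form a manifold $\Gamma$. No restoring force acts along $\Gamma$, and the same cubic term becomes a drift that moves the iterates from one minimizer to another. For label noise this drift decreases the trace of the Hessian \cite{Blanc,DML}. Building on Katzenberger's theorem \cite{Katz}, Li, Wang and Arora \cite{LWA} derived the limiting motion for a small constant learning rate; see also \cite{SSP}. Wang et al.\ \cite{Wang} found the same limit for momentum in a regime that corresponds to large damping. Cowsik, Can and Glorioso \cite{CCG} computed the dependence of the drift on the damping, in a limit where the noise strength first tends to zero. For label noise all these limits are deterministic, and they do not give the law of the error around the point that is finally selected. For decreasing learning rates, rates of convergence of the loss were obtained in \cite{FGJ}. Dereich and Kassing \cite{DK} proved a CLT for the normal component of the averaged iterate, for $\alpha_k\propto k^{-a}$ with $a\in(3/4,1)$. In that range the total noise-induced drift is finite.

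This paper determines the law of fluctuations when the drift does select a point, which requires $\sum(\alpha_k/\mu_k)^2=\infty$. To our knowledge no CLT along the manifold was available in this regime, even for vSGD. We take $\alpha_k=\alpha_1k^{-a}$ and $\mu_k=\mu_1k^{-b}$, and assume that the noise is smooth, bounded and normal to $\Gamma$. The contributions are as follows.

\begin{enumerate}
\item \textit{CLT for vSGD and for constant damping.} Let $0<a<1/2$, and let $x^*$ be a linearly stable zero of the drift. A run that starts late and close enough converges to $x^*$ with probability close to one. On this event $(x_n-x^*)/\sqrt{\alpha_n}$ is asymptotically normal, with independent tangential and normal parts. The tangential covariance is explicit. It can be positive although the noise has no tangential component on $\Gamma$.

\item \textit{CLT for vanishing damping.} Let $0<3b<a<b+1/2$. Assume that the nonzero Hessian eigenvalues $\lambda_j$ have locally constant multiplicities, and that their square roots have no resonance up to order three. Then a CLT holds with a new normalization. For label noise of variance $\sigma^2$ it reads
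\begin{equation}\label{eq:intro}
\sqrt{\frac{\mu_n^3}{\alpha_n}}\,(x_n-x^*)\Rightarrow N(0,W^*),\qquad BW^*+W^*B=\frac{\sigma^4}{8}\sum_j\nabla\lambda_j\nabla\lambda_j^T .
\end{equation}
Here $B=\frac{\sigma^2}{4}\nabla^2\sum_j\lambda_j$, the derivatives are taken along $\Gamma$ at $x^*$, and the sums count multiplicity. Unless every eigenvalue is stationary at $x^*$, the error exceeds that at an isolated minimizer by the diverging factor $1/\mu_n$.

\item \textit{Sharpness of the exponents.} If $a>b+1/2$, a run that starts late and close to $\Gamma$ stays near its initial point. If $a\le3b$, convergence to $x^*$ has probability zero, provided the noise is nondegenerate in the normal directions, some eigenvalue is not stationary, and finitely many resonances are absent. The threshold $\alpha_k\asymp\mu_k^3$ is the $2/3$ power law between one minus the momentum and the step size, proposed in \cite{CCG} by matching two time scales.

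\item \textit{CLT for the time average.} Let $a<b+1/2$ and $3a-5b>1$. If $b>0$, assume the spectral conditions of item 2, and that the Hessian and the noise covariance commute at $x^*$. Then the time average of \cite{LXY} is asymptotically normal at the scale $n^{-(1-a-b)/2}$. This can be arbitrarily close to $n^{-1/3}$, while the best scale of our CLT for the last iterate is $n^{-1/4}$.
\end{enumerate}

The scale in \eqref{eq:intro} has a simple origin. The force along $\Gamma$ is proportional to the energies of the normal oscillations. These energies are random, and they are renewed every $1/(\alpha_n\mu_n)$ steps. The position on $\Gamma$ responds in $(\mu_n/\alpha_n)^2$ steps, so it averages about $\mu_n^3/\alpha_n$ independent values of the force. The rescaled fast variables do not converge, unlike those in the two-time-scale CLTs of \cite{KT,MP}. The force exerted by fast oscillations is classical in constrained mechanics \cite{RU,Bornemann}, and was studied for Langevin dynamics in \cite{Reich}. Our proofs use correctors given by Poisson equations, as in \cite{BMP}, and a Birkhoff normal form \cite{AKN}. The main point is to construct a corrected coordinate on $\Gamma$ whose error is smaller than the fluctuations, uniformly as the damping vanishes.

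Section~\ref{sec:assum} contains the assumptions. The CLT for the last iterate, the sharpness of its conditions and the CLT for the time average are proved in Sections~\ref{sec:clt}, \ref{sec:sharp} and \ref{sec:average}. Section~\ref{sec:example} works out an example. The proofs of the technical lemmas are collected in the Appendix.

\section{Assumptions and Lemmas}\label{sec:assum}

Fix $x^*\in\R^d$. The hypotheses on $f$ and $g$ concern only a neighborhood of $x^*$. We write $\xi(x,s)=\nabla f(x)-g(x,s)$, $\Sigma(x)=\E\,\xi(x,s)\xi(x,s)^T$ and $A(x)=\nabla^2f(x)$.

\begin{assumption} Conditions on the function and the noise.
\begin{enumerate}
\item[(A1)] (\textbf{Manifold of minimizers}) The function $f$ is $C^\infty$. The point $x^*$ lies on a smooth submanifold $\Gamma$ of local minimizers, of dimension $0<m<d$. On $\Gamma$ we have $f=0$ and $\ker A(x)=T_x\Gamma$.
\item[(A2)] (\textbf{Normal noise}) The derivatives of $g(\cdot,s)$ of each order, including order zero, are bounded uniformly in $s$. For $x\in\Gamma$ the vector $\xi(x,s)$ is orthogonal to $T_x\Gamma$.
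\end{enumerate}
\end{assumption}

\begin{remark}
The orthogonality in (A2) holds if $g=\nabla f_s$ and every sample loss $f_s$ is constant on $\Gamma$. This is the case when the points of $\Gamma$ are different parametrizations of one model. It also holds for \emph{label noise}, where
\[
f=\frac1{2S}\sum_{i=1}^S\varphi_i^2,\qquad g(x,s)=(\varphi_i(x)-\zeta)\nabla\varphi_i(x),\qquad s=(i,\zeta).
\]
Here the $\varphi_i$ are residuals that vanish on $\Gamma$, the index $i$ is uniform, and $\zeta$ is independent of $i$, bounded and centered, with variance $\sigma^2>0$. In this case $\Sigma=\sigma^2A$ on $\Gamma$.
\end{remark}

Let $\lambda_1,\dots,\lambda_J$ be the distinct nonzero eigenvalues of $A$ on $\Gamma$, with eigenprojections $P_j$ and frequencies $\omega_j=\sqrt{\lambda_j}$. We say that there is \emph{no resonance up to order $n_0$} if $\mathbf k\cdot\omega(x^*)\ne0$ for all $\mathbf k\in\mathbb Z^J$ with $0<|\mathbf k|_1\le n_0$.

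\begin{assumption} Conditions on the learning rates and the damping.
\begin{enumerate}
\item[(A3)] (\textbf{Schedule}) $\alpha_k=\alpha_1k^{-a}$ and $\mu_k=\mu_1k^{-b}$, where $\alpha_1,\mu_1>0$, $0\le b<a<1$ and $a+b\le1$. For vSGD, $b=0$ and $\mu_1=1$. Put $\kappa=0$ if $a+b<1$, and $\kappa=(a-b)/(\alpha_1\mu_1)$ if $a+b=1$. We require $\kappa<1$.
\item[(A4)] (\textbf{Non-resonance}, imposed only if $b>0$) The multiplicities of the $\lambda_j$ are constant on $\Gamma$ near $x^*$, and there is no resonance up to order $3$.
\end{enumerate}
\end{assumption}

Under (A4) the $\lambda_j$ and $P_j$ are smooth on $\Gamma$. The resonance condition only says that $\omega_i+\omega_j\neq\omega_l$ at $x^*$ for all $i,j,l$. We will use the sequences
\begin{equation}
\beta_k=\frac{\alpha_k}{\mu_k},\qquad \delta_k=\alpha_k\mu_k,\qquad h_k=\beta_k^2,\qquad \chi_k=\frac{\alpha_k}{\mu_k^3}=\frac{h_k}{\delta_k}=\frac{\beta_k}{\mu_k^2},
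\end{equation}
and $\mu_\infty=\lim\mu_k$. By (A3), $1/k\le C\delta_k$ and $\beta_{k-1}/\beta_k=1+\kappa\delta_k+o(\delta_k)$. The CLT concerns the range
\begin{equation}\label{eq:range}
3b<a\le b+\tfrac12 .
\end{equation}
In this range $a+b<1$, the sequence $\chi_k$ decays polynomially, and $1/k\le Ch_k$. Moreover $\chi_{k-1}/\chi_k=1+d_0h_k+o(h_k)$, where $d_0=0$ if $a<b+1/2$ and $d_0=(a-3b)\mu_1^2/\alpha_1^2$ if $a=b+1/2$.

Let $\cF_k$ be generated by the initial value and $s_1,\dots,s_k$. The samples are independent of the initial value. The following is a consequence of the stable martingale CLT \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device.

\begin{lemma}[Martingale CLT]\label{lm:mart}
Let $(X_{nk})_{k\le n}$ be vector martingale differences with respect to $(\cF_k)$. Let $\Omega_0$ be an event of positive probability and $W$ a deterministic matrix. Suppose that $\sum_k\E|X_{nk}|^4\to0$ and that $\sum_k\E[X_{nk}X_{nk}^T|\cF_{k-1}]\to 1_{\Omega_0}W$ in probability. Then $\sum_kX_{nk}\Rightarrow N(0,W)$ conditionally on $\Omega_0$.
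\end{lemma}

All our moment bounds come from one recursion. Here $\|\cdot\|_l$ is the $L^l$ norm, $l\ge2$.

\begin{lemma}\label{lm:rec}
Let $\lambda>\lambda'\ge0$. Let $\gamma_k\to0$ and $r_k$ be positive sequences with $r_{k-1}\le(1+\lambda'\gamma_k)r_k$. Let $X_k$ be adapted vectors in a Euclidean space with $|X_k|\le|X_k'+M_k+R_k|$ for $k>N$. Assume that $X'_k$ is $\cF_{k-1}$-measurable, $|X_k'|\le(1-\lambda\gamma_k)|X_{k-1}|$, $\E[M_k|\cF_{k-1}]=0$, and
\[
\|M_k\|_l^2\le C\gamma_kr_k\,(r_k+\|X_{k-1}\|_l),\qquad \|R_k\|_l\le C\gamma_kr_k .
\]
If $\sup_{k>N}\gamma_k$ is small enough in terms of $\lambda,\lambda'$, then $\|X_k\|_l\le C'r_k$ for $k\ge N$. The constant $C'$ depends only on $C,l,\lambda,\lambda'$ and an upper bound for $\|X_N\|_l/r_N$.
\end{lemma}

\begin{proof}
By Taylor's formula and H\"older's inequality,
\[
\E|X'_k+M_k|^l\le\|X_k'\|_l^l+C_l\big(\|X_k'\|_l^{l-2}\|M_k\|_l^2+\|M_k\|_l^l\big).
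\]
Hence $\|X'_k+M_k\|_l^2\le\|X_k'\|_l^2+C'_l\|M_k\|_l^2$. For $e_k=\|X_k\|_l/r_k$ and $c=\lambda-\lambda'$ this gives
\[
e_k\le\big[(1-c\gamma_k)^2e_{k-1}^2+C\gamma_k(1+e_{k-1})\big]^{1/2}+C\gamma_k .
\]
Young's inequality yields $e_k^2\le(1-c\gamma_k)e_{k-1}^2+C\gamma_k$, so $e_k$ is bounded.
\end{proof}

\noindent\textbf{Notational convention}. The constants $c,C>0$ may change from line to line. We write $w=x$ and $w^*=x^*$ for vSGD, and $w=(x,v)$ and $w^*=(x^*,0)$ for \eqref{eq:mSGD}. The event of convergence is $\Omega^*=\{w_n\to w^*\}$. A \emph{warm start at time $N$} is a run of the iteration for $k>N$ from a deterministic $w_N$ with $\operatorname{dist}(x_N,\Gamma)\le\sqrt{\beta_N}$ and, for \eqref{eq:mSGD}, $v_N=0$.

\section{CLT for vSGD, mSGD and NaSGD}\label{sec:clt}

We first define the drift and the covariance. At $x\in\Gamma$, let $P$ be the orthogonal projection on $T_x\Gamma$, and regard $A$ and $\Sigma$ as operators on the normal space. For normal vectors $u,u'$ put
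\[
K[u,u']=P\,\nabla^2(\nabla f)(x)[u,u'] .
\]
The linearized normal dynamics is $\dot z=-Dz+\iota\xi$, where
\[
z=u,\quad D=A,\quad \iota\xi=\xi\quad\text{for \eqref{eq:vSGD}};\qquad
z=\begin{pmatrix}u\\q\end{pmatrix},\quad D=\begin{pmatrix}0&-I\\A&\mu I\end{pmatrix},\quad \iota\xi=\begin{pmatrix}0\\ \xi\end{pmatrix}\quad\text{for \eqref{eq:mSGD}}.
\]
For $\mu>0$ the matrix $-D$ is Hurwitz. So there are a unique matrix $\Lambda$ and a unique quadratic form $Q(z)$, with values in $T_x\Gamma$, such that
\begin{equation}\label{eq:LQ}
D\Lambda+\Lambda D^T=\mu\,\iota\Sigma\iota^T,\qquad \nabla Q(z)\,Dz=-\frac\mu2K[u,u].
\end{equation}
Let $H$ be the $uu$ block of $\Lambda$, and set
\begin{equation}\label{eq:eta}
\eta(z,s)=\mu\,P\,\nabla\xi(x,s)\,u+\nabla Q(z)\,\iota\xi(x,s).
\end{equation}
With $z\sim N(0,\Lambda)$ independent of $s$, define
\begin{equation}\label{eq:GXi}
G_\mu(x)=-\frac12\,\E K[u,u],\qquad \Xi_\mu(x)=\E\,\eta(z,s)\eta(z,s)^T .
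\end{equation}
Under (A4) both extend smoothly to $\mu=0$ (Appendix~\ref{app:poisson}), with
\begin{equation}\label{eq:mu0}
G_0=-\frac14\sum_j\tr(P_j\Sigma)\,\nabla\log\lambda_j,\qquad
\Xi_0=\frac18\sum_j\tr\big[(P_j\Sigma)^2\big]\,\nabla\log\lambda_j\,(\nabla\log\lambda_j)^T,
\end{equation}
where the gradients are taken along $\Gamma$. The field $G_\mu$ is the drift found in \cite{LWA} for vSGD and in \cite{CCG} for mSGD.

Let $\pi(x)$ be the nearest point of $\Gamma$. Let $y(x)\in\R^m$ be the projection of $\pi(x)-x^*$ on $T_{x^*}\Gamma$. We use $y$ as a chart of $\Gamma$ and express tangent vectors in it.

\begin{assumption} Condition on the limit point.
\begin{enumerate}
\item[(A5)] (\textbf{Selected minimizer}) $G_{\mu_\infty}(x^*)=0$, and all eigenvalues of $B=-\nabla G_{\mu_\infty}(x^*)$ on $T_{x^*}\Gamma$ have real parts larger than $d_0/2$.
\end{enumerate}
\end{assumption}

Put $\Xi=\Xi_{\mu_\infty}(x^*)$. For the centering, start the deterministic recursion
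\begin{equation}\label{eq:center}
y_k^*=y_{k-1}^*+h_kG_{\mu_k}(y^*_{k-1})
\end{equation}
from $0$ at a fixed large time, and let $x_k^*\in\Gamma$ have coordinate $y_k^*$. The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Assume (A1)--(A5) and $3b<a\le b+1/2$. For each of vSGD, mSGD and NaSGD the following hold.
\begin{enumerate}
\item[(i)] There is a neighborhood $U_0$ of $x^*$ such that, for every $j\ge1$, every warm start at time $N$ with $x_N\in U_0$ satisfies $\Prob(\Omega^*)\ge1-C_jN^{-j}$.
\item[(ii)] We have $x_n^*\to x^*$. For any initial value with $\Prob(\Omega^*)>0$, conditionally on $\Omega^*$,
\begin{equation}\label{eq:CLT}
\sqrt{\frac{\mu_n^3}{\alpha_n}}\,(x_n-x_n^*)\Rightarrow N\big(0,\,W^*+\mu_\infty^2H(x^*)\big),
\end{equation}
where $W^*$ is the unique solution on $T_{x^*}\Gamma$ of $BW^*+W^*B^T-d_0W^*=\Xi$. The normal part $\mu_\infty^2H(x^*)$ is zero if $b>0$.
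\end{enumerate}
If $b=0$, or if $A\Sigma=\Sigma A$ at $x^*$, then $x_n^*=x^*$ for all $n$.
\end{theorem}

\begin{remark}\label{rem:formulas}
If $A\Sigma=\Sigma A$, then \eqref{eq:LQ} is solved by $\Lambda=\frac12A^{-1}\Sigma$ for vSGD and by $\Lambda=\frac12\operatorname{diag}(A^{-1}\Sigma,\Sigma)$ otherwise. So $G_\mu$ does not depend on $\mu$ at such a point, which proves the last sentence of the theorem. For label noise we get $G_\mu=-\frac{\sigma^2}4\nabla\tr A$ for all three methods. When $d_0=0$, (A5) then says that $x^*$ is a nondegenerate local minimizer of $\tr A$ on $\Gamma$, and \eqref{eq:mu0} gives \eqref{eq:intro}.
\end{remark}

\begin{remark}
For vSGD, take an orthonormal eigenbasis $e_i$ of $A$ on the normal space, with eigenvalues $\lambda_{(i)}$. Then
\begin{equation}\label{eq:vformula}
H_{ij}=\frac{\Sigma_{ij}}{\lambda_{(i)}+\lambda_{(j)}},\qquad
\eta(u,s)=P\,\nabla\xi(x,s)\,u-\sum_{i,j}\frac{K[e_i,e_j]\,u_i\,\xi_j(x,s)}{\lambda_{(i)}+\lambda_{(j)}} .
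\end{equation}
\end{remark}

To prepare the proof we introduce coordinates near $w^*$. Choose a smooth orthonormal frame of the normal bundle, adapted to the eigenspaces of $A$ if $b>0$. Let $u$ and $q$ be the components of $x-\pi(x)$ and of $v$ in this frame at $\pi(x)$, and let $p=\nabla y(x)v$. For \eqref{eq:mSGD} put $z=(u,q)$ and $Z=(z,p)$. For vSGD put $Z=z=u$ and $p=0$. Then $(y,Z)$ are smooth coordinates of $w$.

Let $\cO_j$ be the class of smooth functions of $(w,\mu)$ near $(w^*,\mu_\infty)$ whose Taylor expansion in $Z$ starts at degree at least $j$. If $b=0$, then $\mu$ is fixed. Let $F=-\nabla f$ for vSGD and $F=(v,-\mu v-\nabla f)$ otherwise. Define
\[
\cL\psi=F\cdot\nabla\psi,\qquad \cS\psi=\tfrac12\,\iota\Sigma(x)\iota^T:\nabla^2\psi,
\]
where $\iota$ places the noise in the $x$ variable for vSGD and in the $v$ variable otherwise. Direct differentiation gives $\cL z=-Dz+\cO_2$, with $D$ taken at $\pi(x)$, and
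\begin{equation}\label{eq:Ly}
\cL y=\rho_2\quad\text{for \eqref{eq:vSGD}};\qquad \cL y=p,\quad \cL p=-\mu p+\rho_2\quad\text{for \eqref{eq:mSGD}}.
\end{equation}
Here $\rho_2=\nabla^2y[v,v]-\nabla y\,\nabla f$, without the first term for vSGD. The function $y$ is constant on each normal space. Hence $\nabla y(x)$ annihilates the normal space at $\pi(x)$, and $\nabla^2y[v,v]=0$ when $p=0$. It follows that
\begin{equation}\label{eq:rho2}
\rho_2\in\cO_2,\qquad \rho_2|_{p=0}=-\tfrac12K[u,u]+\cO_3,\qquad \nabla y(x)\,\xi(x,s)=P\,\nabla\xi(\pi(x),s)\,u+O(|u|^2).
\end{equation}
The last identity uses (A2).

Fix a small neighborhood $\cU$ of $w^*$. Start the iteration at a large time $N$ from a deterministic $w_N\in\cU$, and let $\tau=\inf\{k\ge N:w_k\notin\cU\}$. Note that $\{k\le\tau\}\in\cF_{k-1}$, and that on this event $|w_k-w_{k-1}|\le C\alpha_k$. We write
\[
X_k=O_*(r_k)\qquad\text{if}\qquad \|X_k1_{\{k\le\tau\}}\|_l\le C_l\,r_k\quad\text{for all } l\ge2,\ k>N,
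\]
and $X_k=o_*(r_k)$ if this holds with a sequence that is $o(r_k)$. The constants may depend on $N$, except for warm starts, where they are uniform. Identities for the $k$th step are understood on $\{k\le\tau\}$, and martingale differences are set to zero outside this event. We write $y_k,Z_k,\dots$ for the coordinates of $w_k$, and $\xi_k=\xi(x_{k-1},s_k)$.

The proof of Theorem~\ref{thm:main} rests on five lemmas, which are proved in the Appendix. All of them assume (A1)--(A3).

\begin{lemma}[One step]\label{lm:step}
Let $\psi\in\cO_j$, $j\ge0$, with $\mu=\mu_k$ held fixed. Then
\[
\psi(w_k)-\psi(w_{k-1})=\alpha_k\cL\psi+\alpha_k\nabla\psi\cdot\iota\xi_k+\alpha_k^2(\cS\psi+\cT\psi+\mathfrak m_k)+O\big(\alpha_k^3(|Z|+\alpha_k)^{(j-3)_+}\big),
\]
where the right side is evaluated at $w_{k-1}$. Here $\cT\psi\in\cO_{\max(j,1)}$, and $\mathfrak m_k$ is a martingale difference with $|\mathfrak m_k|\le C|Z|^{(j-2)_+}$.
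\end{lemma}

\begin{lemma}[Moment bounds]\label{lm:mom}
We have $Z_k=O_*(\sqrt{\beta_k})$ and $p_k=O_*(\beta_k/\mu_k)$.
\end{lemma}

\begin{lemma}[Poisson equation]\label{lm:poisson}
Assume (A4). For $\phi\in\cO_j$ with $j\in\{1,2,3\}$, there is $\psi\in\cO_j$, homogeneous of degree $j$ in $Z$, such that $\cL\psi+\mu\phi\in\cO_{j+1}$. If $j=2$, then on $\{Z=0\}$ the function $\cS\psi$ equals $\bar\phi(y,\mu)$. Here $\bar\phi$ is the mean of the quadratic part of $\phi$ for $p=0$ and $z\sim N(0,\Lambda)$.
\end{lemma}

\begin{lemma}[Corrected coordinate]\label{lm:red}
Assume (A4) and \eqref{eq:range}. There is an adapted process $Y_k=y_k+O_*(\chi_k)$ such that
\begin{equation}\label{eq:red}
Y_k=Y_{k-1}+h_kG_{\mu_k}(y_{k-1})+M_k+O_*(h_k\chi_k).
\end{equation}
The $M_k$ are martingale differences with $M_k=O_*(\sqrt{h_k\chi_k})$ and
\begin{equation}\label{eq:qv}
\E[M_kM_k^T|\cF_{k-1}]=h_k\chi_k\big[\beta_k^{-1}\phi(w_{k-1},\mu_k)+O_*(\sqrt{\chi_k})\big],
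\end{equation}
where $\phi=\E_s\,\eta\eta^T\in\cO_2$. In particular $\bar\phi=\Xi_\mu$.
\end{lemma}

\begin{lemma}[Averaging]\label{lm:avg}
Assume (A4) and \eqref{eq:range}. Let $\phi\in\cO_2$, and let $c_{nk}$, $N<k\le n$, be deterministic numbers with $\sum_k|c_{nk}|\le C$ and
\[
\max_k\frac{|c_{nk}|}{\delta_k}+\sum_{k<n}\frac{|c_{n,k+1}-c_{nk}|}{\delta_k}\to0 .
\]
Then $\sum_kc_{nk}\big[\beta_k^{-1}\phi(w_{k-1},\mu_k)-\bar\phi(y_{k-1},\mu_k)\big]\to0$ in probability on $\{\tau=\infty\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof has four steps.

\medskip
\textbf{Step 1.} Error bound and convergence.

By (A5) there are $\lambda_*>\lambda>d_0/2$ and an inner product on $\R^m$ with $\langle y,By\rangle\ge\lambda_*|y|^2$. We use its norm in this step. Let $\vartheta$ be a smooth cutoff equal to one on the unit ball, and replace $G_\mu$ by
\[
G_\mu(0)-By+\vartheta(y/r)\big(G_\mu(y)-G_\mu(0)+By\big).
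\]
This does not change $G_\mu$ for $|y|\le r$. The new field has bounded second derivatives, and its Jacobian is $-B+O(r+|\mu-\mu_\infty|)$ on all of $\R^m$. For small $r$ and large $k$, the map $y\mapsto y+h_kG_{\mu_k}(y)$ is therefore a contraction with factor $1-\lambda h_k$. Take $\cU=\{|y|<r,\ |Z|<r\}$.

Any solution $\tilde y_k$ of \eqref{eq:center} satisfies
\[
|\tilde y_k|\le(1-\lambda h_k)|\tilde y_{k-1}|+Ch_k|\mu_k-\mu_\infty| .
\]
So $\tilde y_k\to0$, and $\sup_{k\ge N}|\tilde y_k|\le|\tilde y_N|+C|\mu_N-\mu_\infty|$. In particular $x_n^*\to x^*$.

Since $Y_k-y_k=O_*(\chi_k)$, we may replace $G_{\mu_k}(y_{k-1})$ by $G_{\mu_k}(Y_{k-1})$ in \eqref{eq:red}. Apply Lemma~\ref{lm:rec} to $(Y_k-\tilde y_k)1_{\{k\le\tau\}}$, with $\gamma_k=h_k$ and $r_k=\sqrt{\chi_k}$. We obtain
\begin{equation}\label{eq:err}
Y_k-\tilde y_k=O_*(\sqrt{\chi_k}).
\end{equation}
As $\chi_k$ decays polynomially, the Borel--Cantelli lemma and Lemma~\ref{lm:mom} show that $w_k\to w^*$ almost surely on $\{\tau=\infty\}$.

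For a warm start with $|y_N|\le r/2$, choose $\tilde y_N=Y_N$. Then the constants in \eqref{eq:err} are uniform, and $|\tilde y_k|\le3r/4$ for large $N$. The event $\tau=k$ forces $|y_k-\tilde y_k|\ge r/4$ or $|Z_k|\ge r$. So $\Prob(\tau<\infty)\le C_l\sum_{k>N}\chi_k^{l/2}$ for every $l$, which proves (i).

For a general run, the events $\{w_k\in\cU\text{ for all }k\ge N\}$ increase to $\Omega^*$ up to a null set. By the Markov property it suffices to prove \eqref{eq:CLT} for a deterministic $w_N\in\cU$, conditionally on $\{\tau=\infty\}$.

\medskip
\textbf{Step 2.} Linearization.

Put $X_k=Y_k-y_k^*$. By \eqref{eq:red}, \eqref{eq:err} and $(y_k^*,\mu_k)\to(0,\mu_\infty)$,
\[
X_k=(I-h_kB)X_{k-1}+M_k+o_*(h_k\sqrt{\chi_k}).
\]
Let $B_{nk}=\sqrt{\chi_k/\chi_n}\prod_{i=k+1}^n(I-h_iB)$. Since $\lambda>d_0/2$, we have $\|B_{nk}\|\le Ce_{nk}$ with $e_{nk}=\exp(-c\sum_{i=k+1}^nh_i)$. As $\sum h_k=\infty$,
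\begin{equation}\label{eq:toep}
\sum_kh_ke_{nk}\le C,\qquad \sum_kh_ke_{nk}\epsilon_k\to0\quad\text{and}\quad\max_ke_{nk}|\epsilon_k|\to0\quad\text{whenever }\epsilon_k\to0 .
\end{equation}
Consequently, on $\{\tau=\infty\}$,
\begin{equation}\label{eq:array}
\frac{y_n-y_n^*}{\sqrt{\chi_n}}=\sum_{k=N+1}^nX_{nk}+o_{\Prob}(1),\qquad X_{nk}=\frac{B_{nk}M_k}{\sqrt{\chi_k}} .
\end{equation}

\medskip
\textbf{Step 3.} Conditional covariance and fourth moments.

We have $\sum_k\E|X_{nk}|^4\le C\sum_kh_k^2e_{nk}\to0$. By \eqref{eq:qv} and \eqref{eq:toep}, on $\{\tau=\infty\}$,
\[
\sum_k\E[X_{nk}X_{nk}^T|\cF_{k-1}]=\sum_kh_kB_{nk}\,\beta_k^{-1}\phi(w_{k-1},\mu_k)\,B_{nk}^T+o_{\Prob}(1).
\]
Let $c_{nk}$ be an entry of $h_kB_{nk}\otimes B_{nk}$. Then $|c_{nk}|\le Ch_ke_{nk}$, and $|c_{n,k+1}-c_{nk}|\le Ch_k^2e_{nk}$ because $1/k\le Ch_k$. Since $h_k/\delta_k=\chi_k\to0$, \eqref{eq:toep} verifies the hypotheses of Lemma~\ref{lm:avg}. Also $\bar\phi(y_{k-1},\mu_k)\to\Xi$ on $\{\tau=\infty\}$. So the conditional covariance differs by $o_{\Prob}(1)$ from $W_n=\sum_kh_kB_{nk}\Xi B_{nk}^T$. This sequence solves
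\[
W_n=\frac{\chi_{n-1}}{\chi_n}(I-h_nB)W_{n-1}(I-h_nB)^T+h_n\Xi .
\]
The constant $W^*$ solves the same recursion up to $o(h_n)$, so $W_n\to W^*$ by \eqref{eq:toep}.

On $\{\tau<\infty\}$ the conditional covariance has finitely many nonzero terms, and each tends to zero. Lemma~\ref{lm:mart} shows that \eqref{eq:array} converges to $N(0,W^*)$ conditionally on $\{\tau=\infty\}$.

\medskip
\textbf{Step 4.} The normal component.

If $b>0$, then $u_n/\sqrt{\chi_n}=O_*(\mu_n)\to0$, and \eqref{eq:CLT} follows.

Let $b=0$, so that $y_k^*=0$ and $y_k,Z_k=O_*(\sqrt{\alpha_k})$. With $D$ taken at $x^*$, Lemma~\ref{lm:step} gives
\[
z_k=(I-\alpha_kD)z_{k-1}+\alpha_k\iota\xi(x^*,s_k)+M_k'+O_*(\alpha_k^2),
\]
with martingale differences $M'_k=O_*(\alpha_k^{3/2})$. Put $C_{nk}=\prod_{i=k+1}^n(I-\alpha_iD)$. Apply Lemma~\ref{lm:rec} with $\gamma_k=r_k=\alpha_k$, in a norm adapted to $D$. It shows that $z_n$ differs by $O_*(\alpha_n)$ from the solution of the recursion without its last two terms. Thus, on $\{\tau=\infty\}$,
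\[
\frac{z_n}{\sqrt{\beta_n}}=\sum_kX'_{nk}+o_{\Prob}(1),\qquad X'_{nk}=\frac{\alpha_k}{\sqrt{\beta_n}}\,C_{nk}\,\iota\xi(x^*,s_k)\,1_{\{k\le\tau\}} .
\]
We have $\|C_{nk}\|\le C\exp(-c\sum_{i=k+1}^n\alpha_i)$ and $\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$. As in Step 3, the fourth moments of this array sum to $o(1)$, and its conditional covariance tends to $1_{\{\tau=\infty\}}\Lambda$. The cross covariance is negligible, because
\[
\sum_k\|X_{nk}\|_2\|X'_{nk}\|_2\le C\alpha_n^{-1/2}\sum_k\alpha_k^2\|C_{nk}\|=O(\sqrt{\alpha_n}).
\]
Lemma~\ref{lm:mart} gives joint convergence to independent Gaussian vectors. Since $\sqrt{\beta_n}=\mu_\infty\sqrt{\chi_n}$, this is \eqref{eq:CLT}.
\end{proof}

\section{Sharpness of the conditions on the learning rates and the damping}\label{sec:sharp}

The exponents allowed by (A3) that lie outside \eqref{eq:range} satisfy $a>b+1/2$ or $a\le3b$. Selection fails for a different reason in each case.

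\subsection{Fast decay: $a>b+1/2$}

\begin{theorem}\label{thm:freeze}
Assume (A1)--(A3) and $a>b+1/2$. There is a neighborhood $U_0$ of $x^*$ with the following property. For every $\epsilon>0$, a warm start at time $N$ with $x_N\in U_0$ converges to a point of $\Gamma$ within distance $\epsilon$ of $x_N$, with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:step} and \ref{lm:mom} and \eqref{eq:Ly}, $y_k-y_{k-1}=M_k'+O_*(h_k)$. Here $M'_k=0$ for \eqref{eq:mSGD}. For vSGD, $M_k'=\alpha_k\nabla y\,\xi_k=O_*(\alpha_k^{3/2})$ by \eqref{eq:rho2}. Now $\sum h_k<\infty$. So $y_{k\wedge\tau}$ converges almost surely, and $\E\sup_k|y_{k\wedge\tau}-y_N|\to0$ as $N\to\infty$ by Doob's inequality. Lemma~\ref{lm:mom} gives $\sum_{k>N}\Prob(|Z_k|>\epsilon',\,k\le\tau)\to0$ for every $\epsilon'>0$. Hence $\Prob(\tau=\infty)\to1$, and $Z_k\to0$ almost surely on this event.
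\end{proof}

\subsection{Weak damping: $a\le3b$}

\begin{theorem}\label{thm:noconv}
Consider mSGD or NaSGD under (A1)--(A4), with $a\le3b$. Assume that there is no resonance up to an order $n_0\ge3$ with $n_0>(a+b)/(a-b)$. Assume also that $\Sigma(x^*)$ is positive definite on the normal space, and that $\nabla\lambda_j(x^*)\ne0$ for some $j$. Then $\Prob(\Omega^*)=0$ for every initial value.
\end{theorem}

For $2b<a\le3b$ we may take $n_0=3$, so no resonance condition beyond (A4) is needed there.

Write $\cL=\cL_0-\mu\,v\cdot\nabla_v$. Let $u_j,q_j$ be the components of $u,q$ in the $j$th eigenspace, and let $I_j=(|q_j|^2+\lambda_j|u_j|^2)/(2\omega_j)$. The proof uses the following adiabatic invariants, constructed in Appendix~\ref{app:birkhoff}.

\begin{lemma}\label{lm:birkhoff}
Under the assumptions of Theorem~\ref{thm:noconv} there are functions $\tilde I_j$, independent of $\mu$, with $\tilde I_j-I_j\in\cO_3$ and $\cL_0\tilde I_j\in\cO_{n_0+1}$.
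\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noconv}]
Suppose that $\Prob(\Omega^*)>0$. By the Markov property there is a start $w_N\in\cU$ for which $\Omega_0=\Omega^*\cap\{\tau=\infty\}$ has positive probability. Put $\varepsilon_k=\sqrt{\beta_k}$ and $t_n=\sum_{k=N+1}^n\delta_k\to\infty$. The choice of $n_0$ means that $\varepsilon_k^{n_0-1}=o(\mu_k)$.

\medskip
\textbf{Step 1.} A limiting measure.

By Lemma~\ref{lm:mom}, the probability measures
\[
t_n^{-1}\sum_{k=N+1}^n\delta_k\,\Prob(Z_{k-1}/\varepsilon_k\in\cdot\mid\Omega_0)
\]
converge along a subsequence, with all moments, to a probability measure $\nu$. Let $\psi\in\cO_j$, $j\ge1$, be independent of $\mu$, and set $\hat\psi_k=\varepsilon_k^{-j}\psi(w_k)$. Lemma~\ref{lm:step} gives
\begin{equation}\label{eq:hat}
\hat\psi_k-\hat\psi_{k-1}=\frac{\alpha_k}{\varepsilon_k^{j}}\cL_0\psi+\frac{\delta_k}{\varepsilon_k^{j}}\Big(\frac{j\kappa}2\psi-v\cdot\nabla_v\psi+\varepsilon_k^2\cS\psi\Big)+M'_k+o_*(\delta_k),
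\end{equation}
with martingale differences $M'_k=O_*(\sqrt{\delta_k})$.

Let $c_k$ be one of the sequences $1$, $\mu_k$ and $\chi_k^{-1/2}=\mu_k/\varepsilon_k$. Each is bounded, since $a\le3b$, and satisfies $|c_k-c_{k-1}|\le C\delta_kc_k$. Sum the increments of $c_k\hat\psi_k$, divide by $t_n$, and take the expectation on $\Omega_0$. The telescoping sum and the martingale both contribute $o(1)$. Hence the average of the remaining terms tends to zero. On $\Omega_0$ we have $y_k\to0$. So in this average a function of $\cO_i$ divided by $\varepsilon_k^i$ can be replaced by its part of degree $i$ at $x^*$, integrated against $\nu$.

First take $c_k=\mu_k$. Only the first term of \eqref{eq:hat} survives. It shows that $\nu$ annihilates the derivative of every polynomial along the undamped linear flow $\dot u=q$, $\dot q=-Au$, $\dot p=0$. Therefore
\begin{equation}\label{eq:osc}
\text{a polynomial and its time average along this flow have the same $\nu$-integral.}
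\end{equation}

\medskip
\textbf{Step 2.} The tangential velocity vanishes.

Take $c_k=\chi_k^{-1/2}$ and $\psi=y\cdot p\in\cO_1$. Then $\cL_0\psi=|p|^2+y\cdot\rho_2$, $\cS\psi=0$ and $c_k\alpha_k/\varepsilon_k=\delta_k/\varepsilon_k^2$. All terms except $|p|^2$ carry a factor $y$. Hence $\nu(|p|^2)=0$.

\medskip
\textbf{Step 3.} The force vanishes.

Choose a tangent vector $e$ such that the numbers $f_j=-e\cdot\nabla\omega_j(x^*)$ are not all zero. Put $\Phi=\sum_jf_j\tilde I_j$, with quadratic part $\Phi_2=\sum_jf_jI_j$. Take $c_k=\chi_k^{-1/2}$ and $\psi=(e\cdot p)\Phi\in\cO_3$. Then
\[
\cL_0\psi=(e\cdot\rho_2)\Phi+\cO_{n_0+2},\qquad c_k\alpha_k/\varepsilon_k^3=\delta_k/\varepsilon_k^4 .
\]
The functions $\psi$ and $v\cdot\nabla_v\psi$ carry a factor $p$. So does $\cS\psi$, up to a term in $\cO_2$, because $\nabla y\,\Sigma=0$ on $\Gamma$. By Step 2 these terms do not contribute. With \eqref{eq:rho2} we get $\nu(\Phi_2\,e\cdot K[u,u])=0$.

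By \eqref{eq:Kavg} in the Appendix, the time average of $-\frac12e\cdot K[u,u]$ is $\Phi_2$. Since $\Phi_2$ is invariant under the flow, \eqref{eq:osc} gives $\nu(\Phi_2^2)=0$.

\medskip
\textbf{Step 4.} Contradiction with the noise.

Take $c_k=1$ and $\psi=\Phi^2\in\cO_4$. The first term of \eqref{eq:hat} is $O_*(\alpha_k\varepsilon_k^{n_0-1})=o_*(\delta_k)$. The terms with a factor $\Phi$ vanish by Step 3. What remains is
\[
\nu\Big(\big|\Sigma^{1/2}\textstyle\sum_jf_jq_j/\omega_j\big|^2\Big)=0 .
\]
Fix $j$ with $f_j\ne0$. Since $\Sigma$ is positive definite on the normal space, $\nu(|q_j|^2)=0$. Then $\nu(I_j)=0$ by \eqref{eq:osc}. Finally take $c_k=1$ and $\psi=\tilde I_j$. The first term of \eqref{eq:hat} is again negligible, and we obtain
\[
0=\nu\Big(\kappa I_j-\frac{|q_j|^2}{\omega_j}\Big)+\frac{\tr(P_j\Sigma)}{2\omega_j}=\frac{\tr(P_j\Sigma)}{2\omega_j}>0 .
\]
This contradiction proves the theorem.
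\end{proof}

\begin{remark}
Nesterov's classical damping $\alpha_k\mu_k\propto1/k$ is the line $a+b=1$, which does not meet the range \eqref{eq:range}. On this line Theorem~\ref{thm:freeze} covers $a>3/4$, and Theorem~\ref{thm:noconv} covers $a\le3/4$, each under its own assumptions.
\end{remark}

\section{CLT for the time average}\label{sec:average}

Following \cite{LXY}, we weight the iterates by the learning rates. Define
\[
\bar x_n=\frac1{T_n}\sum_{k=1}^n\alpha_kx_{k-1},\qquad T_n=\sum_{k=1}^n\alpha_k,\qquad S_n=\sum_{k=1}^n\frac{\alpha_k}{\mu_k}.
\]

\begin{theorem}\label{thm:avg}
Assume (A1)--(A5), $a<b+1/2$ and $3a-5b>1$. If $b>0$, assume also that $A\Sigma=\Sigma A$ at $x^*$. For any initial value with $\Prob(\Omega^*)>0$, conditionally on $\Omega^*$,
\[
\frac{T_n}{\sqrt{S_n}}(\bar x_n-x^*)\Rightarrow N\big(0,\,B^{-1}\Xi B^{-T}\big).
\]
\end{theorem}

For vSGD the range is $1/3<a<1/2$ and the normalization is $\sqrt{T_n}$. The limit is tangent to $\Gamma$ even for constant damping.

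\begin{proof}
The two inequalities imply \eqref{eq:range}, and we have $y_k^*=0$. As before we start at time $N$ and work on $\{\tau=\infty\}$. The first $N$ terms of the average are negligible. The two inequalities also give
\begin{equation}\label{eq:small}
\beta_n^{-1/2}=o(\sqrt{S_n}),\qquad \sum_{k\le n}\alpha_k\chi_k=o(\sqrt{S_n}).
\end{equation}
In this proof $u$ denotes the vector $x-\pi(x)$. By \eqref{eq:err}, $x_k-x^*=Y_k+u_k+O_*(\chi_k)$, and the last term is negligible by \eqref{eq:small}.

For the normal part, Lemma~\ref{lm:poisson} gives $\psi\in\cO_1$ with $\cL\psi+\mu u\in\cO_2$. Put $\Psi_k=\psi(w_k,\mu_k)/\mu_k=O_*(\sqrt{\chi_k})$. By Lemma~\ref{lm:step},
\[
\alpha_ku_{k-1}=\Psi_{k-1}-\Psi_k+M_k'+O_*\big(h_k+\sqrt{\chi_k}/k\big),
\]
with martingale differences $M_k'=O_*(\beta_k)$. We have $h_k\le C\alpha_k\chi_k$, $\sum\sqrt{\chi_k}/k<\infty$ and $\sum_{k\le n}\beta_k^2=o(S_n)$. So $\sum_k\alpha_ku_{k-1}=o_{\Prob}(\sqrt{S_n})$.

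For the tangential part put $B_k=-\nabla G_{\mu_k}(0)$. Then $B_k\to B$ and $\|B_k-B_{k-1}\|\le C/k$. From \eqref{eq:red} and \eqref{eq:err},
\[
\alpha_kY_{k-1}=\frac{\alpha_k}{h_k}B_k^{-1}\big(M_k-Y_k+Y_{k-1}\big)+O_*(\alpha_k\chi_k).
\]
Note that $(\alpha_k/h_k)\sqrt{\chi_k}=\beta_k^{-1/2}$. Summation by parts shows that the differences $Y_k-Y_{k-1}$ contribute $O_{\Prob}(\beta_n^{-1/2})$, which is negligible by \eqref{eq:small}.

It remains to treat $X_{nk}=S_n^{-1/2}(\alpha_k/h_k)B_k^{-1}M_k$. Its fourth moments sum to $O(\sum_{k\le n}\beta_k^2/S_n^2)\to0$. By \eqref{eq:qv}, its conditional covariance on $\{\tau=\infty\}$ is
\[
B^{-1}\Big(\sum_k\frac{\beta_k}{S_n}\,\beta_k^{-1}\phi(w_{k-1},\mu_k)\Big)B^{-T}+o_{\Prob}(1).
\]
The weights $c_{nk}=\beta_k/S_n$ satisfy the hypotheses of Lemma~\ref{lm:avg}, since $\mu_n^{-2}(\log n)/S_n\to0$. So the limit is $B^{-1}\Xi B^{-T}$. On $\{\tau<\infty\}$ it is zero. Lemma~\ref{lm:mart} completes the proof.
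\end{proof}

\section{An example}\label{sec:example}

On $\R^3$ write $x=(y,u_1,u_2)$, and consider
\[
f=\tfrac12(\varphi_1^2+\varphi_2^2),\qquad \varphi_1=e^{y/2}u_1,\qquad \varphi_2=\tfrac1{\sqrt2}e^{-y}u_2+yu_1 .
\]
Let $g=\sum_i(\varphi_i-\zeta_i)\nabla\varphi_i$ with independent random signs $\zeta_i$. The manifold $\Gamma$ is the $y$ axis. On it $\Sigma=A$ and $\tr A=e^y+\frac12e^{-2y}+y^2$. The trace is minimal at $x^*=0$, where $B=5/4$. At this point the eigenvalues are $1$ and $1/2$, with derivatives $1$ and $-1$. The frequencies are rationally independent.

For vSGD, \eqref{eq:vformula} gives $H=\frac12I$ and $\eta=\frac23u_1\zeta_2-\frac{\sqrt2}3u_2\zeta_1$, so $\Xi=1/3$. Conditionally on convergence to $0$,
\[
\frac{x_n}{\sqrt{\alpha_n}}\Rightarrow N\big(0,\operatorname{diag}(\tfrac2{15},\tfrac12,\tfrac12)\big)\quad(0<a<\tfrac12),\qquad
\sqrt{T_n}\,\bar x_n\Rightarrow N\big(0,\operatorname{diag}(\tfrac{16}{75},0,0)\big)\quad(\tfrac13<a<\tfrac12).
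\]
For vanishing damping, \eqref{eq:mu0} gives $\Xi=1/4$. Conditionally on $\Omega^*$,
\[
\sqrt{\mu_n^3/\alpha_n}\;x_n\Rightarrow N\big(0,\operatorname{diag}(\tfrac1{10},0,0)\big)\qquad(0<3b<a<b+\tfrac12).
\]
For every schedule in (A3) with $a\le3b$, Theorem~\ref{thm:noconv} shows that $\Prob(\Omega^*)=0$.

\section{Conclusion}

We obtained the law of fluctuations of vSGD, mSGD and NaSGD around the minimizer that normal gradient noise selects on a manifold. The scale is $\sqrt{\alpha_n/\mu_n^3}$. With vanishing damping, the error is driven by the fluctuating energies of the normal oscillations. Under the stated nondegeneracy conditions, the range $3b<a\le b+1/2$ cannot be enlarged within (A3). The results are local, and they assume bounded noise and polynomial schedules. For vanishing damping they do not cover a resonance or an eigenvalue crossing at the limit point. We also have not shown that the condition $3a-5b>1$ for the time average is necessary.

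\section{Appendix: Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lm:step}}

By (A2), each iteration has the form
\[
w_k=w_{k-1}+\alpha_k(F+\iota\xi_k)+\alpha_k^2F^{(1)}(w_{k-1},s_k)+O(\alpha_k^3).
\]
Here $F^{(1)}=0$ for vSGD, and $F^{(1)}=(-\mu v-g,\,-\theta\,\nabla g\,v)$ otherwise. Both $F$ and $\bar F^{(1)}=\E_sF^{(1)}$ vanish at $Z=0$. Expand $\psi$ to second order. The terms of order $\alpha_k^2$ are
\[
F^{(1)}\cdot\nabla\psi+\tfrac12\nabla^2\psi[F+\iota\xi_k,F+\iota\xi_k].
\]
Their conditional mean is $\cS\psi+\cT\psi$, where $\cT\psi=\bar F^{(1)}\cdot\nabla\psi+\frac12\nabla^2\psi[F,F]$. Let $\mathfrak m_k$ be their centered part. The stated bounds follow from $|\nabla^i\psi|\le C|Z|^{(j-i)_+}$. \qed

\subsection{Proof of Lemma~\ref{lm:mom}}

For vSGD let $\cE=f$. Otherwise, with $u=x-\pi(x)$, let
\[
\cE=f+\tfrac14|v|^2+\tfrac14|v+\mu u|^2=f+\tfrac12|v|^2+\tfrac\mu2u\cdot v+\tfrac{\mu^2}4|u|^2 .
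\]
In both cases $\cE$ is comparable to $|Z|^2$, and $|\nabla\cE|\le C\sqrt{\cE}$. For vSGD, $\cL\cE=-|\nabla f|^2\le-c\,\cE$.

In the momentum case we use three facts: $u^T\nabla u\,v=u\cdot v$, $v^T\nabla u\,v\le(1+C|u|)|v|^2$, and $u\cdot\nabla f\ge2(1-C|u|)f$. They give
\[
\cL\cE=-\mu|v|^2+\tfrac\mu2\big(v^T\nabla u\,v-u\cdot\nabla f\big)\le-\mu(1-C|u|)\big(f+\tfrac12|v|^2\big).
\]
Thus $\cL\cE\le-\lambda\mu\,\cE$ on $\cU$ for some $\lambda>0$. If $\kappa>0$, then $\mu_k\to0$, and $f+\frac12|v|^2=(1+O(\mu))\cE$. So $\lambda$ can be taken close to one by shrinking $\cU$ and increasing $N$. In all cases we may assume $\lambda>\kappa$.

Changing $\mu_{k-1}$ into $\mu_k$ changes $\cE$ by $o(\delta_k)\cE$. After decreasing $\lambda$ slightly, Lemma~\ref{lm:step} gives for $\cE_k=\cE(w_k,\mu_k)$
\[
0\le\cE_k\le(1-\lambda\delta_k)\cE_{k-1}+M_k'+C\delta_k\beta_k,\qquad |M_k'|^2\le C\delta_k\beta_k\,\cE_{k-1},
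\]
where $M_k'$ is a martingale difference and we used $\alpha_k^2=\delta_k\beta_k$. Lemma~\ref{lm:rec} with $\gamma_k=\delta_k$ and $r_k=\beta_k$ yields $\cE_k=O_*(\beta_k)$.

Next, by Lemma~\ref{lm:step} and \eqref{eq:Ly},
\[
p_k=(1-\delta_k)p_{k-1}+\alpha_k\nabla y\,\xi_k+\alpha_k\rho_2+O(\alpha_k^2).
\]
Put $r_k=\beta_k/\mu_k$. By \eqref{eq:rho2} and the first bound, the martingale term is $O_*(\sqrt{\delta_k}\,r_k)$, and the last two terms are $O_*(\delta_kr_k)$. Also $r_{k-1}/r_k\le\beta_{k-1}/\beta_k$. Since $\kappa<1$, Lemma~\ref{lm:rec} gives $p_k=O_*(r_k)$.

For a warm start, $\cE_N\le C\beta_N$ and $p_N=0$, so the constants are uniform. \qed

\subsection{Proof of Lemma~\ref{lm:poisson} and of formula \eqref{eq:mu0}}\label{app:poisson}

Let $\psi$ be homogeneous of degree $j$ in $Z$, with coefficients that are smooth in $(y,\mu)$. Since $\cL y\in\cO_1$, the function $\cL\psi$ agrees modulo $\cO_{j+1}$ with the derivative of $\psi$ along the linear system
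\[
\dot z=-Dz,\qquad \dot p=-\mu p,
\]
with $y$ frozen. If $b=0$, this system is stable. The induced operator on polynomials of degree $j$ is then invertible, with an inverse that is smooth in $y$, and $\psi$ exists.

Let $b>0$ and let $\mu$ be small. Put $\tilde\omega_i=(\lambda_i-\mu^2/4)^{1/2}$ and $\zeta_i=q_i+(\mu/2+\mathrm i\tilde\omega_i)u_i$. The linear system gives $\dot\zeta_i=(-\mu/2+\mathrm i\tilde\omega_i)\zeta_i$. So a monomial of degree $j$ in the components of $\zeta,\bar\zeta,p$ is an eigenfunction. Its eigenvalue is $-c\mu+\mathrm i\,\mathbf k\cdot\tilde\omega$, where $c\ge1/2$ is a constant and $|\mathbf k|_1\le j$. We obtain $\psi$ by multiplying each monomial in the leading part of $\phi$ by
\[
\frac{\mu}{c\mu-\mathrm i\,\mathbf k\cdot\tilde\omega}.
\]
This factor equals $1/c$ if $\mathbf k=0$. If $\mathbf k\neq0$, the denominator stays away from zero by (A4). So the factor is smooth in $(y,\mu)$ up to $\mu=0$. The resulting $\psi$ is real, by symmetry under conjugation.

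Now let $j=2$, and let $\phi_2$ be the quadratic part of $\phi$. On $\{p=0\}$ we have $\nabla_z\psi\,Dz=\mu\phi_2$. Taking the mean for $z\sim N(0,\Lambda)$ and using \eqref{eq:LQ}, we get
\[
\mu\bar\phi=\tfrac12(D\Lambda+\Lambda D^T):\nabla_z^2\psi=\tfrac\mu2\,\iota\Sigma\iota^T:\nabla^2_z\psi .
\]
At $Z=0$ the noise is normal, and displacements along it change only $z$, linearly. So the right side is $\mu\,\cS\psi$. This proves the lemma, and shows that $\bar\phi$ extends smoothly to $\mu=0$.

For $j=2$ and $\mu=0$, the construction shows that $\psi|_{p=0}$ is the time average of $\phi_2|_{p=0}$ along the undamped flow. For a tangent vector $e$ we have $e\cdot K[u,u]=u^T(\partial_eA)u$. Constant multiplicity gives $P_j(\partial_eA)P_j=(\partial_e\lambda_j)P_j$. Products of different modes average to zero. Hence the time average of $-\frac12K[u,u]$ is
\begin{equation}\label{eq:Kavg}
Q|_{\mu=0}=-\frac14\sum_j\big(|q_j|^2+\lambda_j|u_j|^2\big)\nabla\log\lambda_j=-\sum_jI_j\nabla\omega_j .
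\end{equation}
Applying $\cS$ gives $G_0$ in \eqref{eq:mu0}. At $\mu=0$ we also have $\eta=-\frac12\sum_j(q_j\cdot\xi)\nabla\log\lambda_j$. The time average of $\E_s\eta\eta^T$ is therefore
\[
\frac18\sum_j\big(q_j^T\Sigma q_j+\lambda_ju_j^T\Sigma u_j\big)\nabla\log\lambda_j(\nabla\log\lambda_j)^T .
\]
Applying $\cS$ gives $\Xi_0$. \qed

\subsection{Proof of Lemma~\ref{lm:red}}

We will repeatedly use Lemma~\ref{lm:mom} in the following form: a function of $\cO_j$ divided by $\mu_k^j$ is $O_*(\chi_k^{j/2})$, and $p_k/\mu_k=O_*(\chi_k)$.

\medskip
\textit{Construction.} Put $\psi_0=y$ and $\psi_1=p$. By \eqref{eq:Ly}, $\cL(\psi_0+\psi_1/\mu)=\rho_2/\mu$ for all three methods. Lemma~\ref{lm:poisson} gives $\psi_2\in\cO_2$ and $\psi_3\in\cO_3$ with
\[
\cL\psi_2=-\mu\rho_2+\rho_3,\qquad \cL\psi_3=-\mu\rho_3+\rho_4,\qquad \rho_3\in\cO_3,\quad\rho_4\in\cO_4 .
\]
By \eqref{eq:rho2} and \eqref{eq:LQ}, $\psi_2|_{p=0}=Q$. The function $Y^\circ=\sum_{j=0}^3\mu^{-j}\psi_j$ satisfies $\cL Y^\circ=\mu^{-3}\rho_4$.

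On $\{Z=0\}$ all $\cT\psi_j$ vanish, and so does $\cS\psi_3$. Also $\cS\psi_1=0$, because $p$ is linear in $v$. Moreover $\cS\psi_0=0$ there, because $y$ does not depend on $v$ and is constant along normal lines. Finally $\cS\psi_2=G_\mu(y)$ there, by Lemma~\ref{lm:poisson}. Therefore
\[
\mu^2(\cS+\cT)Y^\circ=G_\mu(y)+\mu^{-1}\rho_1\qquad\text{for some }\rho_1\in\cO_1 .
\]
The term $\mu^{-1}\rho_1$ has the same size $\sqrt{\chi_k}$ as the fluctuations, so it must be removed as well. Choose $\psi'\in\cO_1$ with $\cL\psi'+\mu\rho_1\in\cO_2$, and define
\[
Y_k=Y^\circ(w_k,\mu_k)+\frac{\chi_k}{\mu_k}\psi'(w_k,\mu_k).
\]
Every term other than $\psi_0$ is $O_*(\chi_k)$. So $Y_k=y_k+O_*(\chi_k)$.

\medskip
\textit{Drift.} First change the parameters from index $k-1$ to index $k$ at the fixed point $w_{k-1}$. Their relative change is $O(1/k)$, and $\psi_0,\psi_1$ do not depend on $\mu$. So this costs $O_*(\chi_k/k)=O_*(h_k\chi_k)$.

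Now apply Lemma~\ref{lm:step} to each term, and omit the index $k$. For $Y^\circ$ we have
\[
\alpha\cL Y^\circ=\chi\rho_4=O_*(h\chi),\qquad \alpha^2(\cS+\cT)Y^\circ=hG_\mu(y)+h\mu^{-1}\rho_1 ,
\]
and the Taylor remainder is $O(\alpha^3\mu^{-3})=O(h\beta)=O(h\chi)$. For the last term of $Y_k$, note that $\alpha\chi/\mu=h/\mu^2$. Hence
\[
\frac{\chi}{\mu}\,\alpha\cL\psi'=-h\mu^{-1}\rho_1+O_*(h\chi),
\]
and its terms of higher order are $O(\alpha^2\chi/\mu)=O(h\chi)$. The two occurrences of $\rho_1$ cancel. This proves \eqref{eq:red}, with $M_k$ the sum of the martingale terms.

\medskip
\textit{Martingale.} The first-order terms of $\psi_0+\psi_1/\mu$ give $\beta\,\nabla y\,\xi_k$ for all three methods. By \eqref{eq:rho2} this is $\beta P\nabla\xi\,u+O_*(\beta^2)$. The term $\mu^{-2}\psi_2$ gives
\[
\frac\beta\mu\Big(\nabla Q(z)\,\iota\xi(\pi(x),s_k)+O(|p|+|Z|^2)\Big)=\frac\beta\mu\nabla Q(z)\,\iota\xi(\pi(x),s_k)+O_*(\beta\chi).
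\]
The terms with $\psi_3$ and $\psi'$ give $O_*(\beta\chi)$. The second-order martingale terms are $O_*(h)=O_*(\beta\chi)$. By \eqref{eq:eta},
\[
M_k=\frac{\beta_k}{\mu_k}\,\eta(z_{k-1},s_k)+O_*(\beta_k\chi_k),
\]
with $\eta$ taken at $\pi(x_{k-1})$ and $\mu_k$. The first term is $O_*(\sqrt{h_k\chi_k})$, and $\beta_k^2/\mu_k^2=h_k\chi_k/\beta_k$. This proves \eqref{eq:qv}. \qed

\subsection{Proof of Lemma~\ref{lm:avg}}

Let $\psi$ be given by Lemma~\ref{lm:poisson}, and put $\hat\psi_k=\psi(w_k,\mu_k)/\beta_k=O_*(1)$. We have $1/k\le C\delta_k\chi_k$ and $\alpha_k\sqrt{\beta_k}=\delta_k\sqrt{\chi_k}$. So Lemma~\ref{lm:step} gives
\[
\hat\psi_k-\hat\psi_{k-1}=\delta_k\big(\bar\phi-\beta_k^{-1}\phi\big)+M_k'+O_*(\delta_k\sqrt{\chi_k}),
\]
with martingale differences $M'_k=O_*(\sqrt{\delta_k})$. Multiply by $c_{nk}/\delta_k$ and sum over $k$. Let $\epsilon_n\to0$ denote the quantity in the hypothesis.

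For each fixed $k$ we have $c_{nk}\to0$. Hence $\sum_k|c_{nk}|\sqrt{\chi_k}\to0$, and the remainders are negligible. The martingale has variance at most $C\sum_kc_{nk}^2/\delta_k\le C\epsilon_n$. After summation by parts, the left side is bounded in $L^1$, on $\{\tau=\infty\}$, by
\[
C\max_k\frac{|c_{nk}|}{\delta_k}+C\sum_{k<n}\Big|\frac{c_{n,k+1}}{\delta_{k+1}}-\frac{c_{nk}}{\delta_k}\Big|\le C\epsilon_n+C\sum_k|c_{nk}|\chi_k\to0 .\qed
\]

\subsection{Proof of Lemma~\ref{lm:birkhoff}}\label{app:birkhoff}

The operator $\cL_0$ is the derivative along the Hamiltonian flow of $\mathcal H=f(x)+\frac12|v|^2$. Use the position coordinates $y$ and $\tilde u_j=\sqrt{\omega_j(y)}\,u_j$, with conjugate momenta $\tilde p$ and $\tilde q_j=q_j/\sqrt{\omega_j(y)}$. Then $I_j=\frac12(|\tilde u_j|^2+|\tilde q_j|^2)$, and
\[
\mathcal H=\tfrac12\tilde p^{\,T}\mathsf g(y)^{-1}\tilde p+\sum_j\omega_j(y)I_j+\cO_3,
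\]
where $\mathsf g$ is the metric of $\Gamma$. The classes $\cO_n$ are given by the degree in $(\tilde p,\tilde u,\tilde q)$. The $(\tilde u,\tilde q)$ part of the Poisson bracket lowers the total degree by two, and the $(y,\tilde p)$ part lowers it by one.

Let $S$ be homogeneous of degree $n\ge3$, with coefficients that are smooth in $y$. Its time-one flow moves points by $\cO_{n-1}$. It transforms any Hamiltonian of the above form into
\[
\mathcal H+\sum_j\omega_j(y)\{I_j,S\}+\cO_{n+1}.
\]
The monomials in the components of $\tilde p$ and $\tilde q_j\pm\mathrm i\tilde u_j$ are joint eigenfunctions of the operators $\{I_j,\cdot\}$. Their eigenvalues are $\mathrm i\mathbf k_j$, with $\mathbf k\in\mathbb Z^J$ and $|\mathbf k|_1\le n$. If $n\le n_0$ and $\mathbf k\ne0$, then $\mathbf k\cdot\omega(y)\ne0$ near $x^*$. So $S$ can be chosen to remove all monomials of degree $n$ with $\mathbf k\ne0$.

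Doing this for $n=3,\dots,n_0$ produces a symplectic map $\Psi=\mathrm{id}+\cO_2$ with
\[
\mathcal H\circ\Psi=\mathcal N+\cO_{n_0+1},\qquad \{I_j,\mathcal N\}=0\quad\text{for all }j .
\]
The functions $\tilde I_j=I_j\circ\Psi^{-1}$ satisfy $\tilde I_j-I_j\in\cO_3$ and $\{\tilde I_j,\mathcal H\}\in\cO_{n_0+1}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AKN} V.~I. Arnold, V.~V. Kozlov and A.~I. Neishtadt, \emph{Mathematical Aspects of Classical and Celestial Mechanics}, 3rd ed., Springer, 2006.
\bibitem{BBHS} A.~Barakat, P.~Bianchi, W.~Hachem and S.~Schechtman, Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance, \emph{Electron. J. Stat.} 15 (2021).
\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer, 1990.
\bibitem{Blanc} G.~Blanc, N.~Gupta, G.~Valiant and P.~Valiant, Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process, COLT, 2020.
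\bibitem{Bornemann} F.~Bornemann, \emph{Homogenization in Time of Singularly Perturbed Mechanical Systems}, Lecture Notes in Math. 1687, Springer, 1998.
\bibitem{CCG} A.~Cowsik, T.~Can and P.~Glorioso, Flatter, faster: scaling momentum for optimal speedup of SGD, arXiv:2210.16400.
\bibitem{DML} A.~Damian, T.~Ma and J.~D. Lee, Label noise SGD provably prefers flat global minimizers, NeurIPS, 2021.
\bibitem{DK} S.~Dereich and S.~Kassing, Central limit theorems for stochastic gradient descent with averaging for stable manifolds, \emph{Electron. J. Probab.} 28 (2023).
\bibitem{Fabian} V.~Fabian, On asymptotic normality in stochastic approximation, \emph{Ann. Math. Statist.} 39 (1968).
\bibitem{FGJ} B.~Fehrman, B.~Gess and A.~Jentzen, Convergence rates for the stochastic gradient descent method for non-convex objective functions, \emph{J. Mach. Learn. Res.} 21 (2020).
\bibitem{GPS} S.~Gadat, F.~Panloup and S.~Saadane, Stochastic heavy ball, \emph{Electron. J. Stat.} 12 (2018).
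\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.
\bibitem{Katz} G.~S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, \emph{Ann. Probab.} 19 (1991).
\bibitem{KT} V.~R. Konda and J.~N. Tsitsiklis, Convergence rate of linear two-time-scale stochastic approximation, \emph{Ann. Appl. Probab.} 14 (2004).
\bibitem{LXY} T.~Li, T.~Xiao and G.~Yang, Revisiting the central limit theorems for the SGD-type methods, arXiv:2207.11755.
\bibitem{LWA} Z.~Li, T.~Wang and S.~Arora, What happens after SGD reaches zero loss? A mathematical framework, ICLR, 2022.
\bibitem{MP} A.~Mokkadem and M.~Pelletier, Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms, \emph{Ann. Appl. Probab.} 16 (2006).
\bibitem{Pelletier} M.~Pelletier, Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing, \emph{Ann. Appl. Probab.} 8 (1998).
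\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky, Acceleration of stochastic approximation by averaging, \emph{SIAM J. Control Optim.} 30 (1992).
\bibitem{Reich} S.~Reich, Smoothed Langevin dynamics of highly oscillatory systems, \emph{Physica D} 138 (2000).
\bibitem{RU} H.~Rubin and P.~Ungar, Motion under a strong constraining force, \emph{Comm. Pure Appl. Math.} 10 (1957).
\bibitem{SSP} A.~Shalova, A.~Schlichting and M.~Peletier, Singular-limit analysis of gradient descent with noise injection, arXiv:2404.12293.
\bibitem{Wang} R.~Wang, S.~Malladi, T.~Wang, K.~Lyu and Z.~Li, The marginal value of momentum for small learning rate SGD, ICLR, 2024.
\end{thebibliography}

\end{document}
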